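# Optimal Convection-Cooling by a Localized Fan: Sharp Asymptotics for Stokes Flow in Convex Polygons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal stationary convection-cooling in a convex polygon when the velocity is a no-slip Stokes flow, forced only in a fixed open set away from the vertices. The cost is the temperature variance plus $\gamma$ times the enstrophy. Suppose that the smallest angle $\alpha_0$ is below Moffatt's angle $146.3^\circ$, and that the heat source is continuous and nonzero at the vertices. We prove that, as $\gamma\to0$, the optimal cost is
$$\exp\Big(-(6\alpha_0+o(1))\sqrt{\log(1/\gamma)/\log\log(1/\gamma)}\Big),$$
whatever the size and position of the forcing region. If no angle is below Moffatt's angle, the cost for a nonzero source lies between two powers of $\gamma$. The proof determines how far a remote force of given power can push closed eddies into a corner.

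**Keywords:** convection-cooling, bilinear control, localized control, Stokes flow, Moffatt eddies

## 1. Introduction

In forced convection a fan acts on a small part of the fluid, and the rest moves as the equations of motion dictate. The basic design question is how much cooling a given fan power can buy. We answer it for steady, slow, planar flow in an enclosure with sharp corners.

Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon with boundary $\Gamma$. The temperature solves
$$-\kappa\Delta T+\mathbf v\cdot\nabla T=f\ \text{ in }\Omega,\qquad T|_\Gamma=0,\tag{1.1}$$
where $\kappa>0$, $f\in L^\infty(\Omega)$ and $\mathbf v\in U_{\rm ad}=\{\mathbf v\in H_0^1(\Omega)^2:\nabla\cdot\mathbf v=0\}$. He, Hu and Mu [8] minimized the temperature variance plus $\gamma$ times the enstrophy over all of $U_{\rm ad}$. They proved existence and optimality conditions, and measured the decay of the cost with $\gamma$ numerically in the unit square. They also proposed including the flow dynamics in the model. Feedback laws and finite element error estimates followed in [10, 22].

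Bounds on optimal heat transfer have been studied extensively for freely prescribed velocities (cf. [2, 5, 11, 14, 15, 19, 21]). The rates found there are algebraic up to logarithms, and the designs need forces close to the walls. In an unforced corner of angle less than
$$\alpha_*\approx146.3^\circ,\qquad \frac{\sin\alpha_*}{\alpha_*}=\max_{x\ge\pi}\frac{|\sin x|}{x},$$
the Stokes exponents are nonreal and eddies appear (cf. Dean and Montagnon [4], Moffatt [16], and also [3]). Transport in a given Moffatt flow is considered in [12]. These works concern one fixed flow. A controller can cancel many corner modes and so shrink the eddies. To our knowledge, the price of doing this has not been determined.

Let the fan occupy a nonempty open set $\omega\subset\Omega$ whose closure contains no vertex. Set
$$U_\omega=\{\mathbf v\in U_{\rm ad}:\ -\Delta\mathbf v+\nabla p=0\text{ in }\Omega\setminus\overline\omega\text{ for some }p\}.$$
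With $\langle T\rangle$ the mean of $T$, consider
$$J_{\min}(\gamma)=\min_{\mathbf v\in U_\omega}\ \frac12\|T-\langle T\rangle\|_{L^2}^2+\frac\gamma2\|\nabla\mathbf v\|_{L^2}^2.\tag{$P_\omega$}$$
Here $\|\nabla \mathbf v\|_{L^2}^2$ is the power supplied by the fan.

Let $\alpha_0$ be the smallest angle of $\Omega$, $d$ the distance to $\Gamma$, and $r$ the distance to the nearest vertex. For some $\beta\ge0$, we use the hypothesis
$$|f|\le Cr^\beta\text{ in }\Omega,\qquad f\ge cd^\beta\ \text{ or }\ -f\ge cd^\beta\ \text{ near one vertex of angle }\alpha_0.\tag{1.2}$$
It holds with $\beta=0$ if $f$ is continuous and nonzero at such a vertex. Our main result, Theorem 5.4, states that if $\alpha_0<\alpha_*$ and (1.2) holds, then
$$J_{\min}(\gamma)=\exp\big(-((6+2\beta)\alpha_0+o(1))L_\gamma\big),\qquad L_\gamma=\sqrt{\frac{\log(1/\gamma)}{\log\log(1/\gamma)}}.\tag{1.3}$$
Thus any fan can make the variance arbitrarily small, but no fan achieves an algebraic rate. The constant is the same for a tiny fan as for one that covers everything except small neighborhoods of the vertices. For $\alpha_0\ge\alpha_*$ the decay is algebraic.

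Section 2 treats existence and the expansion of a Stokes flow at a corner. Section 3 proves the lower bound. Section 4 constructs a nearly optimal flow, and Section 5 estimates its temperature and proves (1.3). Section 6 lists open questions.

The constants $C,c>0$ may depend on $\Omega,\omega,\kappa,f$ and on parameters held fixed. We write $A\asymp B$ if $cB\le A\le CB$.

## 2. Existence of an Optimal Solution and Corner Expansions

Write $\mathbf v=\nabla^\perp\psi$ with $\psi\in H_0^2(\Omega)$, and put $\|\psi\|_D=\|\nabla^2\psi\|_{L^2(D)}$. A function is *clamped* if it vanishes on $\Gamma$ together with its gradient. Local elliptic estimates, in the interior and at flat clamped boundaries, are used without comment.

At a vertex of angle $\alpha$ we use the notation
$$z=x+iy=re^{i\theta}=e^\zeta,\qquad s=\log r,\qquad S_R=\{0<r<R,\ 0<\theta<\alpha\}.$$
The vertex is *sharp* if $\alpha<\alpha_*$, and *blunt* otherwise. A *corner solution* is a clamped biharmonic function in $H^2(S_R)$.

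A dilation changes $f$, $\gamma$ and $J_{\min}$ only by constant factors. We may therefore assume that the sectors $S_{R_0}$ are disjoint, lie in $\Omega$ and miss $\omega$, where $R_0\ge100$ is a large constant depending on the angles.

**Lemma 2.1.** *Let $0<\alpha<\pi$ and*
$$\mathcal D(\mu)=\frac{\sin^2\mu\alpha-\mu^2\sin^2\alpha}{\mu^2(\mu^2-1)}.$$
*Then $\mathcal D$ has no zero with $|\operatorname{Re}\mu|\le\pi/\alpha$. If $\alpha<\alpha_*$, its zeros in the right half-plane are simple. They are $\mu_k=a_k+ib_k$ and $\bar\mu_k$, $k\geq1$, where $b_k>0$, $k\pi<\alpha a_k<(k+1)\pi$, and*
$$\alpha\mu_k=(k+\tfrac12)\pi+i\log(2a_k\sin\alpha)+O(k^{-1}\log k)\quad\text{as }k\to\infty.\tag{2.1}$$

*Proof.* Put $w=\mu\alpha$ and $\varkappa=\sin\alpha/\alpha$. On the lines $\operatorname{Re}w=k\pi\ne0$ we have $\sin^2w\le0$, whereas $t\varkappa^2w^2+(1-t)/4\notin(-\infty,0]$ for $0\le t\le1$. By the argument principle, $\sin^2w-\varkappa^2w^2$ has as many zeros between two such lines as $\sin^2w-1/4$. The four in $|\operatorname{Re}w|<\pi$ are $0,0,\pm\alpha$. Each further strip contains two, which are nonreal if $\alpha<\alpha_*$.

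Define $\sigma_k=\pm1$ by $\sin\mu_k\alpha=-\sigma_k\mu_k\sin\alpha$. For large $k$,
$$\sigma_ke^{i\alpha\mu_k}=X(\mu_k),\qquad X(\mu)=\frac{1+O(\mu^{-2})}{2i\mu\sin\alpha},\tag{2.2}$$
where $X$ is the small root of $X-X^{-1}=-2i\mu\sin\alpha$. It is holomorphic for large $|\mu|$. Taking logarithms gives (2.1). ∎

The next lemma is Kondrat'ev's expansion [13], with the dependence on the order made explicit.

**Lemma 2.2.** *(a) Let $\psi$ be a corner solution in $S_2$ and $l\ge1$ an integer. Then $\psi=\psi'+\psi''$ in $S_1$, where $\psi'$ is a corner solution in $S_4$ and*
$$\|\psi'\|_{S_4}\le e^{Cl}\|\psi\|_{S_2},\qquad|\psi''|\le e^{Cl}r^{1+l\pi/\alpha}\|\psi\|_{S_2}.$$
*For $l=1$ one has $\psi'=0$.*

*(b) If $\nabla^\perp\psi\in U_\omega$, then in $S_1$ at a sharp vertex*
$$\psi=\operatorname{Re}\sum_{k\ge1}c_kr^{1+\mu_k}\phi_k(\theta),\qquad|c_k|\le\|\psi\|_\Omega.$$
*Here $|\phi_k^{(j)}|\le Ck^j$ for $j\le2$, and*
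$$\Delta(r^{1+\mu_k}\phi_k)=r^{\mu_k-1}\big(e^{i(\mu_k-1)\theta}+\sigma_ke^{i(\mu_k-1)(\alpha-\theta)}\big).\tag{2.3}$$

*Proof.* Let $u=\chi\psi/r$, where $\chi$ is a radial cutoff equal to one on $S_1$. Poincaré's inequality on arcs gives $u\in H_0^2(\mathbb R\times(0,\alpha))$ in the variables $(s,\theta)$. Moreover $\mathcal L(\partial_s)u=g$, where
$$\mathcal L(\mu)=(\partial_\theta^2+(\mu+1)^2)(\partial_\theta^2+(\mu-1)^2)$$
and $g$ is smooth with compact support in $s$. Its Laplace transform satisfies $|\hat g(\mu)|\le Ce^{C|\operatorname{Re}\mu|}(1+|\mu|)^{-2}\|\psi\|_{S_2}$.

Solve $\mathcal L(\mu)\phi=\hat g$ from $\theta=0$, and impose the two conditions at $\theta=\alpha$ by Cramer's rule. The determinant is a constant multiple of $\mathcal D$. Hence
$$\|\mathcal L(\mu)^{-1}\|_{L^2\to L^\infty}\le Ce^{C|\mu|}/|\mathcal D(\mu)|.$$
For $|\operatorname{Im}\mu|\ge3(1+|\operatorname{Re}\mu|)$ this norm is bounded, because $\operatorname{Re}(\mathcal L\phi,\phi)\ge\|\phi''\|_{L^2}^2$. On the line $\operatorname{Re}\mu=l\pi/\alpha$ we have $|\sin\mu\alpha\pm\mu\sin\alpha|\ge c$, so the norm is at most $e^{Cl}$ there.

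Move the inversion contour from $\operatorname{Re}\mu=0$ to this line. The residues give $\psi'/r$. The remaining integral gives $\psi''/r$ and satisfies the stated bound for all $r$. Caccioppoli's inequality applied to $\psi'=\chi\psi-\psi''$ completes (a).

At a sharp vertex the poles are simple, so each $\phi_k$ is even or odd about $\theta=\alpha/2$. We may thus normalize $\phi_k''+(\mu_k+1)^2\phi_k$ to be the bracket $w_k$ in (2.3). Orthogonality of $w_k$ to $e^{i(\mu_k+1)\theta}$ identifies the sign as $\sigma_k$. The formula
$$\phi_k(\theta)=\frac1{\mu_k+1}\int_0^\theta\sin\big((\mu_k+1)(\theta-\theta')\big)w_k(\theta')\,d\theta'$$
and (2.1) give the bounds on $\phi_k$.

By (a) with $l=k$ and $l=k+1$, the $k$-th real term and its Laplacian are bounded by $e^{Ck}\|\psi\|_{S_2}$ on a fixed annulus. Since $|w_k(0)|\ge1-e^{-\alpha b_k}\ge c$ and $b_k\ge c$, we get $|c_k|\le e^{Ck}\|\psi\|_{S_2}$. Rescaling $S_{R_0}$ to $S_2$, with $R_0$ large, gives (b). ∎

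**Theorem 2.3.** *Problem $(P_\omega)$ has a solution for every $\gamma>0$.*

*Proof.* For every $\mathbf v\in U_{\rm ad}$, equation (1.1) has a unique solution (cf. [8]), and
$$\kappa\|\nabla T\|_{L^2}^2=(f,T),\qquad\|T\|_{H^1}\le C.\tag{2.4}$$
By de Rham's theorem, $U_\omega$ is a closed subspace of $U_{\rm ad}$. Along a subsequence, a minimizing sequence and its temperatures converge weakly in $H^1$ and strongly in $L^4$. The limit solves (1.1) and is optimal by lower semicontinuity. ∎

## 3. Lower Bound on the Optimal Cost

In this section $\alpha=\alpha_0<\alpha_*$, we work at the vertex singled out in (1.2), and $\mathbf v=\nabla^\perp\psi\in U_\omega$. We use the test function method of [20], with first integrals of the flow as test functions (cf. [1]).

**Definition 3.1.** A *trap of size $\rho$ and quality $q\ge1$* is a function $\varphi\in C_c^\infty(S_\rho)$ such that $0\le\varphi\le1$, $\varphi=1$ on a disc of radius $\rho/q$, and $|\kappa\Delta\varphi+\mathbf v\cdot\nabla\varphi|\le q\rho^{-2}$.

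Testing (1.1) gives
$$(f,\varphi)=-(T-\langle T\rangle,\ \kappa\Delta\varphi+\mathbf v\cdot\nabla\varphi).\tag{3.1}$$
By (1.2), a trap of sufficiently small size therefore implies
$$\|T-\langle T\rangle\|_{L^2}\ge c(\rho/q)^{3+\beta}.\tag{3.2}$$

**Remark 3.2.** Let $\mathcal R$ be a compact set of bounded diameter in the $(s,\theta)$-strip. Suppose that $\psi$ exceeds $\max_{\partial\mathcal R}\psi$ by $h>0$ somewhere in $\mathcal R$. Suppose also that its first and second $(s,\theta)$-derivatives are at most $Nh$ on $\mathcal R$, with $N\ge1$. Then a smooth function of $\psi$ on $\mathcal R$, extended by zero, is a trap of size $\max_{\mathcal R}e^s$ and quality $CN^2$. The same holds with $-\psi$ in place of $\psi$.

As in Wiman–Valiron theory, we follow the maximal term
$$m(s)=\max_k\,(\log|c_k|+a_ks),\qquad s<0.$$
This function is convex, increasing and piecewise affine, and $m\le\log\|\nabla\mathbf v\|_{L^2}$. We show that a flow without traps must have a strongly convex $m$.

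### 3.1. Low Modes

**Lemma 3.3.** *For every $k$ there are $R_k,q_k$ with the following property. If $m$ has slope $a_k$ on $[s-R_k,s+R_k]$, then there is a trap of quality $q_k$ and size between $e^{s-R_k}$ and $e^{s+R_k}$.*

*Proof.* We have $|c_j|e^{a_js-m(s)}\le e^{-R_k|a_j-a_k|}$. So, after normalization and a shift of $t=\log r-s$ by at most $2\pi/b_k$, the function $\psi$ is $C^2$-close on any fixed compact set to $\operatorname{Re}(e^{(1+\mu_k)t}\phi_k(\theta))$ when $R_k$ is large.

Let $\theta_1\le\alpha$ be the first positive zero of $\phi_k$. By analyticity, $\arg\phi_k$ extends continuously to $[0,\theta_1]$. The limit function is positive inside the compact set
$$\{0\le\theta\le\theta_1,\ |b_kt+\arg\phi_k(\theta)|\le\pi/2\}$$
and zero on its boundary. Remark 3.2 applies. ∎

### 3.2. High Modes

We need two classical facts.

(J) Let $W$ be holomorphic with $|W|\le e^N$ on a disc $3B$, and let $\sup_B|W|\ge e^{-N}$, where $N\geq1$. By Jensen's formula and Harnack's inequality, $W$ has $O(N)$ zeros $\zeta_j$ in $2B$, and on $B$
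$$W'/W=\sum(\zeta-\zeta_j)^{-1}+O(N),\qquad\log|W|=\sum\log|\zeta-\zeta_j|+O(N).$$

(H) A sequence of subharmonic functions that is locally bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic $u$. In the second case $\limsup\sup_Ku_n\le\sup_Ku$ for compact $K$ (see [9, Theorem 4.1.9]).

**Lemma 3.4.** *Let $0<M<2/\alpha^2$. There are $R,k_0$ with the following property. Suppose that $k\ge k_0$, $a=a_k$, $s<-R$, $m(s)=\log|c_k|+as$, and*
$$m(s+t)\le m(s)+at+\tfrac12Mt^2\log a\quad\text{for }|t|\le R.\tag{3.3}$$
*Then there is a trap of quality $\exp(a^{2/3})$ and size between $e^{s-R}$ and $e^{s+R}$.*

*Proof.* Suppose not, and take a sequence of counterexamples with $R,k\to\infty$. In this proof $\zeta=t+i\theta$, where $t=\log r-s$. Put $\ell=\log a$, $\hat c_j=c_je^{\mu_js-m(s)}$, and
$$W_1(\zeta)=\sum_j\hat c_je^{(\mu_j-a)\zeta},\qquad W_2(\zeta)=\sum_j\sigma_j\hat c_je^{(\mu_j-a)\zeta}.$$
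By (2.3),
$$r^2\Delta\psi=e^{m(s)+s+2t}\operatorname{Re}\big[e^{(a-1)\zeta}W_1(\zeta)+e^{(a-1)(\bar\zeta+i\alpha)}W_2(\bar\zeta+i\alpha)\big].\tag{3.4}$$
Reflection in the bisector exchanges $W_1$ and $W_2$.

*Step 1: subharmonic limits.* Use (3.3) at $t\pm2\delta$, together with (2.1). For fixed $\delta>0$ and $\zeta$ in a compact subset of $\mathbb C$, this gives
$$|\hat c_je^{(\mu_j-a)\zeta}|\le Ca^{M(|t|+2\delta)^2/2-\theta/\alpha}e^{-\delta|a_j-a|}.\tag{3.5}$$
Also $|\hat c_j|\le1=|\hat c_k|$, and $\mu_j-\mu_k=(j-k)\pi/\alpha+O(\ell^2/a)$ for $|j-k|\le\ell^2$. Hence the mean of $W_\nu(i\theta)e^{b_k\theta}$ over $[0,2\alpha]$ has modulus $1+o(1)$, for $\nu=1,2$. By (H), along a subsequence,
$$\ell^{-1}\log|W_\nu|\to u_\nu\ \text{ in }L^1_{\rm loc}(\mathbb C),\qquad u_\nu\le\tfrac12Mt^2-\theta/\alpha.\tag{3.6}$$
In particular, (J) applies to $W_\nu$ on large fixed discs with $N=O(\ell)$.

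By (2.2), $e^{ia\alpha}W_2(\zeta+i\alpha)$ is obtained from $W_1(\zeta)$ by multiplying the $j$-th term by $X(\mu_j)$, for large $j$. Replace $X$ by its Taylor polynomial at $a$ of degree $\lfloor\sqrt a\rfloor$. Its $l$-th coefficient is at most $Ca^{-1}(2/a)^l$.

For $|\mu_j-a|\le a/4$, the error in the multiplier is $O(2^{-\sqrt a})$. For the other $j$, the polynomial is at most $Ce^{2|\mu_j-a|/\sqrt a}$, so these terms contribute $O(e^{-ca})$ by (3.5).

The polynomial acts on $W_1$ as a differential operator. Apply Cauchy's inequalities on the disc $B_\zeta$ of radius $a^{-1/4}$ about $\zeta$, using $l!\le a^{l/2}$. Arguing in the same way with $1/X$, we obtain
$$\begin{aligned}|W_2(\zeta+i\alpha)|&\le Ca^{-1}\sup_{B_\zeta}|W_1|+e^{-a^{1/3}},\\|W_1(\zeta)|&\le Ca\sup_{B_\zeta}|W_2(\cdot+i\alpha)|+e^{-a^{1/3}}.\end{aligned}\tag{3.7}$$
By (H), upper semicontinuity and symmetry, it follows that
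$$u_2(\zeta+i\alpha)=u_1(\zeta)-1,\qquad u_1(\zeta+i\alpha)=u_2(\zeta)-1.\tag{3.8}$$

*Step 2: half a turn of $W_1$ creates a trap.* Let $I$ be a real interval in a fixed bounded set, at distance at least $a^{-1/8}$ from the zeros of $W_1$. We claim that, for large $a$,
$$\text{the increment of }\arg W_1\text{ over }I\text{ is at most }\pi+2/\ell.\tag{3.9}$$
By (J), $|W_1|\ge e^{-C\ell^2}$ and $|W_1'/W_1|\le C\ell a^{1/8}$ within distance $a^{-1/8}/2$ of $I$. Thus, by (3.7), on $B_t$ with $t\in I$ we have
$$W_1=W_1(t)(1+o(1)),\qquad|W_2(\cdot+i\alpha)|\le C|W_1(t)|/a.\tag{3.10}$$
The wall vorticity is a positive multiple of
$$\tau(t)=\operatorname{Re}[W_1(t)+e^{i(a-1)\alpha}W_2(t+i\alpha)].$$

Suppose (3.9) fails. After replacing $\psi$ by $-\psi$ if necessary, $\arg W_1$ runs from $\pi/2-1/\ell$ to $\pi/2+1/\ell$ on some subinterval $[t_0,t_1]$, and stays between these values. Then $\tau(t_0)\ge e^{-C\ell^2}$ and $\tau(t_1)<0$.

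Let $t_*$ be the first zero of $\tau$ after $t_0$. There $\arg W_1=\pi/2+O(1/a)$, so $t_*-t_0\ge c\ell^{-2}a^{-1/8}$. Put $\hat\tau=\tau/|W_1(t_*)|$. On $[t_*-2a^{-1/2},t_*]$ we have $0\le\hat\tau=o(1)$. Applying (J) with $N=O(\ell^2)$ to the holomorphic extension of $\tau$, we find $t'\in[t_*-a^{-1/2},t_*]$ with $\hat\tau(t')\ge e^{-C\ell^3}$.

For $t\in[t_*-2a^{-1/2},t_*]$, define
$$\hat\psi(x,y)=\frac{a^2e^{-m(s)-s-(a+1)t}}{|W_1(t_*)|}\,\psi\big(e^{s+t+(x+iy)/a}\big).$$
By (3.4) and (3.10), $\Delta\hat\psi\to-e^x\sin y$, uniformly in $t$ and for bounded complex $x,y$. Since $\hat\psi$ is clamped, d'Alembert's formula gives
$$\hat\psi(x,y)=\frac12\int_0^y\int_{y'-y}^{y-y'}\Delta\hat\psi(x+i\xi,y')\,d\xi\,dy'.$$
Hence $\hat\psi\to\frac12e^x(y\cos y-\sin y)$ with all derivatives. Also $\hat\psi_{yy}(0,0)=\hat\tau(t)$.

Consider the rectangle $t_*-2a^{-1/2}\le t\le t_*$, $0\le y=a\theta\le1$. By Taylor's formula, $\psi$ is there a positive constant multiple of
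$$e^{(a+1)(t-t_*)}\big(\tfrac12\hat\tau(t)y^2-\varpi(t,y)y^3\big),\qquad\tfrac18\le\varpi\le\tfrac15.$$
This is nonpositive on the bottom, top and right sides, and at most $e^{-2\sqrt a}$ on the left side. At $t=t'$, $y=\hat\tau(t')$, it is at least $e^{-\sqrt a-C\ell^3}$. Remark 3.2 gives a trap of quality $e^{3\sqrt a}$, contrary to assumption. This proves (3.9).

*Step 3: $u_\nu(t+i|\theta|)$ is subharmonic.* Work in a large fixed disc, which contains $O(\ell)$ zeros $\zeta_j$ of $W_1$. By the pigeonhole principle, there is $\rho\in[a^{-1/8},\ell^{-4}]$ such that only $o(\ell)$ of them satisfy $\rho\ell^{-3}\le|\operatorname{Im}\zeta_j|\le\rho\ell^3$. Call $\zeta_j$ *near* if $|\operatorname{Im}\zeta_j|\le\rho\ell^3$, and write
$$W_1=Y\prod_{\rm near}(\zeta-\zeta_j).$$

Let a real interval $I$ contain the real parts of $N_I$ near zeros. Remove from $I$ the $\rho$-neighborhoods of the real parts of all near zeros. At most $N_I+1$ intervals remain, and (3.9) applies to each.

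On these intervals the near factors rotate by $o(\ell)$ in total. Indeed, each factor with $|\operatorname{Im}\zeta_j|<\rho\ell^{-3}$ contributes $O(\ell^{-3})$, and each of the others at most $\pi$. The removed set has length $O(\ell\rho)$, and $|Y'/Y|\le C/(\rho\ell^2)$ on it. Therefore, uniformly in $I$,
$$-\int_I\partial_\theta\log|Y|\,dt=\int_I\partial_t\arg Y\,dt\le\pi N_I+o(\ell).\tag{3.11}$$

The subharmonic functions
$$\tilde u=\ell^{-1}\Big(\log|Y|+\sum_{\rm near}\log|\zeta-\operatorname{Re}\zeta_j|\Big)$$
still converge to $u_1$, because each zero has moved by at most $1/\ell$. At $\theta=0^+$,
$$\partial_\theta\tilde u=\ell^{-1}\Big(\partial_\theta\log|Y|+\pi\sum_{\rm near}\delta_{\operatorname{Re}\zeta_j}\Big).$$
By (3.11), the integral of this against a fixed nonnegative test function is at least $-o(1)$. The Laplacian of $\tilde u(t+i|\theta|)$ is a positive measure plus twice this boundary term. The claim follows in the limit. The same argument applies to $u_2$.

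*Step 4: the contradiction.* Let $U=u_1+u_2$ and $0\le\chi\in C_c^\infty(\mathbb R)$. Since $U$ is subharmonic, the function
$$A(\theta)=\int\chi U(t+i\theta)\,dt+\int_0^\theta(\theta-\theta')\int\chi''U(t+i\theta')\,dt\,d\theta'$$
agrees almost everywhere with a convex function on $\mathbb R$, with which we identify it. By Step 3, $A(|\theta|)$ is convex too, so $A(\alpha)\ge A(0)$.

By (3.8), $U(\zeta+i\alpha)=U(\zeta)-2$. Hence
$$\bar U(t)=\int_0^\alpha(\alpha-\theta)U(t+i\theta)\,d\theta\quad\text{satisfies}\quad\bar U''\ge2$$
in distributions. But (3.6) gives $\bar U\le M\alpha^2t^2/2$. Since $M\alpha^2<2$, these are incompatible for large $|t|$. ∎

### 3.3. The Power Needed to Reach a Given Depth

**Theorem 3.5.** *Assume $\alpha_0<\alpha_*$ and (1.2). Let $\epsilon>0$ and let $L$ be large. If $\mathbf v\in U_\omega$ and*
$$\log\|\nabla\mathbf v\|_{L^2}\le(1-\epsilon)\alpha_0^{-2}L^2\log L,$$
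*then $\|T-\langle T\rangle\|_{L^2}\ge\exp(-(3+\beta)L-CL^{3/4})$.*

*Proof.* If $m(-L)\le0$, then $|\mathbf v|\le C\sum_k ke^{-a_k}$ for $r\le e^{-L-1}$. An ordinary bump function is then a trap of this size and of bounded quality, and (3.2) applies.

Assume $m(-L)>0$. Choose $M<2/\alpha^2$ and a small $\eta>0$ with
$$\tfrac12M(1-\eta)(1-3\eta)^2>(1-\epsilon)\alpha^{-2}.$$
On $[-L,-\eta L]$, convexity bounds the slopes of $m$ by $CL\log L$. Any trap given there by Lemma 3.3 with $k<k_0$, or by Lemma 3.4, has quality at most $\exp(L^{3/4})$. It then proves the assertion by (3.2). Suppose that there is no such trap.

The affine pieces of $m$ in $[-L,-\eta L]$ then have bounded length. So the slope is at least $cL$ on $I=[-(1-\eta)L,-\eta L]$. Put $s_1=-(1-2\eta)L$, and let $s$ maximize
$$m(s)-\tfrac12M(1-\eta)(s-s_1)^2\log L$$
over $I$. Since $m$ is increasing, $s\ge s_1$.

If $s<-\eta L-R$, a parabola touches the convex function $m$ from above at $s$. Then $m$ is differentiable at $s$ and (3.3) holds, which gives a trap. Hence $s\ge-\eta L-R$, and
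$$\log\|\nabla\mathbf v\|_{L^2}\ge m(s)\ge m(s_1)+\tfrac12M(1-\eta)\big((1-3\eta)L-R\big)^2\log L.$$
As $m(s_1)>0$, this contradicts the hypothesis. ∎

## 4. Control Design

We now construct a flow whose streamlines pass through the fan, except for those at very small levels of $\psi$. It is a sum of three flows of increasing frequency. They dominate at the corners, along the sides and in the interior, respectively.

Fix a closed square $Q\subset\omega$ and an open disc $\omega_0$, centered at $z_0$, with closure in the interior of $Q$. Let $\mathcal Kg$ be the stream function of the no-slip Stokes flow with force $g$. Call $\mathcal Kg$ *admissible* if $g\in L^2(\omega_0)^2$.

If $u$ is clamped and $\nabla^\perp u$ is locally a Stokes flow with pressure $p$, then for a cutoff $\chi$ the *force of $\chi u$* is $-\Delta\nabla^\perp(\chi u)+\nabla(\chi p)$. It is supported in $\operatorname{supp}\nabla\chi$.

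### 4.1. Moving the Force into the Fan

The first lemma adapts the duality argument of Rüland and Salo [18]. For qualitative Runge approximation of Stokes flows, see [7].

**Lemma 4.1.** *Let $D\subset\overline\Omega$ be relatively open and connected, and contain $\overline{\omega_0}$ but no vertex. Let $K\subset D$ be compact. For $g\in L^2(K)^2$ and $0<\delta<1$ there is an admissible $\psi$ with*
$$\|\psi-\mathcal Kg\|_{\Omega\setminus D}\le\delta\|g\|_{L^2},\qquad\|\psi\|_\Omega\le C\delta^{-C}\|g\|_{L^2}.$$
*The second bound also holds for the force of $\psi$.*

*Proof.* For a matrix field $\xi\in L^2(\Omega\setminus D)$, define $w\in H_0^2$ by $(\nabla^2w,\nabla^2\,\cdot)=(\xi,\nabla^2\,\cdot)$. Then $(\xi,\nabla^2\mathcal Kg)=(g,\nabla^\perp w)$.

The function $w$ is biharmonic in $D\cap\Omega$. It extends across $D\cap\Gamma$ by the reflection formula $w(x,-y)=(-w+2yw_y-y^2\Delta w)(x,y)$ of [6]. Thus $\nabla w$ is analytic, with bounds proportional to $\|\xi\|$, near a connected compact set containing $K\cup\omega_0$. Propagation of smallness for analytic functions gives $\vartheta\in(0,1)$ with
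$$\|\nabla w\|_{L^2(K)}\le C\|\nabla w\|_{L^2(\omega_0)}^\vartheta\|\xi\|^{1-\vartheta}\le\delta\|\xi\|+C\delta^{-C}\|\nabla w\|_{L^2(\omega_0)}.$$
By the Hahn–Banach separation theorem, this is the assertion. ∎

The corner flow will be extremely small near the vertex, so the approximation error must vanish there to high order.

**Lemma 4.2.** *Fix $0<\rho\le2$. Let $u$ be a corner solution in each sector $S_{8\rho}$, with total norm $\|u\|$. For $l\ge1$ there is an admissible $\psi$ with $\|\psi\|_\Omega\le e^{Cl}\|u\|$ and*
$$|\nabla^j(\psi-u)|\le e^{-l}(r/\rho)^l\|u\|\quad\text{in each }S_\rho,\quad j\le5.$$

*Proof.* Cut off $u$ between $5\rho$ and $6\rho$. Lemma 4.1 gives an admissible $\psi^1$ with $\|u-\psi^1\|_{S_{4\rho}}\le e^{-C_0l}\|u\|$, at cost $e^{Cl}\|u\|$.

If $C_0$ is large, Lemma 2.2(a) gives $u-\psi^1=u^1+e^1$ in $S_{2\rho}$. Here $u^1$ is a corner solution in $S_{8\rho}$, $\|u^1\|\le\|u\|/2$, and $|e^1|\le(r/2\rho)^l\|u\|$. Repeat with $u^1$ and sum the geometric series. The sum $\psi$ satisfies $|\psi-u|\le2(r/2\rho)^l\|u\|$ in $S_{2\rho}$. Local estimates, with $l$ replaced by a fixed multiple, finish the proof. ∎

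### 4.2. Corner Flows and Wall Flows

Let $\partial=\partial/\partial z$, and define
$$\mathcal Mu=\max\big(|\partial u|,\ |\partial^2u|-|\partial\bar\partial u|\big).$$
A real function $u$ has no local extremum where $\mathcal Mu>0$. The next lemma says that two waves of different frequency can cancel only at a saddle.

**Lemma 4.3.** *Let $u_1,u_2$ be real, $p_j=\partial u_j\ne0$, and $\lambda_j=\partial p_j/p_j$. At a point where $|\lambda_1-\lambda_2|\ge1$ and $|\bar\partial p_j/p_j|\le|\lambda_1-\lambda_2|/10$ for $j=1,2$,*
$$\mathcal M(u_1+u_2)\ge c\,\frac{|p_1|+|p_2|}{1+|\lambda_1|}.$$

*Proof.* Put $p=p_1+p_2$. The claim is clear if $4(1+|\lambda_1|)|p|\ge|p_2|$. Otherwise, $\partial p=\lambda_1p+(\lambda_2-\lambda_1)p_2$ gives $|\partial p|-|\bar\partial p|\ge\frac12|\lambda_1-\lambda_2||p_2|$. ∎

Fix $0<\epsilon<1/2$. For large $L$ set
$$M=\frac{2(1+\epsilon)}{\alpha_0^2}\log L,\quad n_1=(1+\epsilon)ML,\quad n_2=L^{5/4},\quad n_3=\lceil L^{3/2}\rceil,$$
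$$\Lambda=e^{L^2},\qquad E(\zeta)=\exp(n_1\zeta+\tfrac12M\zeta^2).$$
The *dead zone* is the union of the sets $\{r\le e^{-L}\}$ at the sharp vertices. The *central part* of a sharp sector is $\{\alpha/4\le\theta\le3\alpha/4\}$.

**Lemma 4.4.** *At each vertex there is a clamped biharmonic function $\Psi$, symmetric about the bisector. It is defined for $r<16$, with the restriction $r>e^{-2L}$ at a sharp vertex. For $\theta\le\alpha/2$ put $V_1=n_1\theta|E(\zeta)|$ at a sharp vertex, and $V_1=r^\mu\theta$ for a suitable $\mu\in(1,2)$ at a blunt one. Extend $V_1$ by symmetry. The following hold in $S_2$ outside the dead zone.*

*(a) $|\nabla\Psi|\le CV_1$ and $|\nabla^2\Psi|\le C(n_1/r+1/d)V_1$.*

*(b) $|\nabla\Psi|\ge cV_1$, except in the central parts. There $\mathcal M\Psi\ge crV_1/n_1$ and $\partial\Psi=p_1+p_2$, where $\log(p_2/p_1)+iM\alpha\zeta$ has bounded gradient in $\zeta$.*

*(c) Magnify $\Psi$ by $n_2$ about a boundary point with $\frac12\le r\le2$. After multiplication by a positive constant, it converges smoothly to $y^2$ as $L\to\infty$.*

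*Proof. Blunt vertex.* By the definition of $\alpha_*$, there is $\mu$ with $\pi<\mu\alpha<3\pi/2$ and $\sin\mu\alpha+\mu\sin\alpha=0$. It satisfies $1<\mu<2$. With $\vartheta=\theta-\alpha/2$, set
$$\Psi=r^{1+\mu}\cos((\mu-1)\vartheta)\,[Z(\vartheta)-Z(\alpha/2)],\qquad Z=\frac{\cos((\mu+1)\vartheta)}{\cos((\mu-1)\vartheta)}.$$
Then $-Z'\cos^2((\mu-1)\vartheta)=\mu\sin2\vartheta+\sin2\mu\vartheta$. This expression vanishes at $0$ and $\alpha/2$. Its derivative $4\mu\cos((\mu+1)\vartheta)\cos((\mu-1)\vartheta)$ changes sign once in between and is negative at $\alpha/2$. So $\Psi$ is clamped, and $\Psi\asymp r^{1+\mu}\theta^2$ for $\theta\le\alpha/2$. Properties (a)–(c) follow by homogeneity.

*Sharp vertex.* Let $\mathsf S$ be the shift $\zeta\mapsto\zeta+i\alpha$. Define
$$F=\sum_{l\ge0}(\mathsf S^2+2i\sin\alpha\,\mathsf S\partial_\zeta)^lE,\qquad F_1(\zeta)=F(\zeta)+\overline{F(\bar\zeta+2i\alpha)},$$
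$$\Pi=y\operatorname{Im}F_1,\qquad\Psi(s,\theta)=\Pi(s,\theta)+\Pi(s,\alpha-\theta).$$
Let $|s|\le3L$ and $-2/M\le\theta\le3\alpha$. We have $e^{-M\alpha^2/2}\le L^{-1-\epsilon}$. By Cauchy's inequalities on discs of radius $1/n_1$, the terms of $F$ with total shift $ip\alpha$ sum to at most $(Cpn_1)^pL^{-(1+\epsilon)p^2}|E|$. Hence
$$F=E\,(1+O(L^{-\epsilon/2})).\tag{4.1}$$
This step needs $M\alpha^2>2\log L$, which is the threshold found in Lemma 3.4.

The function $\Pi$ is biharmonic and vanishes at $\theta=0$ and $\theta=\alpha$. Moreover
$$\Psi_\theta(s,0)=r\operatorname{Im}(F-\mathsf S^2F-2i\sin\alpha\,\mathsf SF')(s)=r\operatorname{Im}E(s)=0.$$
So $\Psi$ is clamped.

By (4.1), $|F_1|\le C|E|$ for $\theta\le\alpha+2/M$, and $F_1=E(1+O(L^{-\epsilon/2}))$ for $\theta\le4\alpha/5$. Thus every fixed derivative of $\log(F_1/E)$ is $o(1)$ for $0\le\theta\le3\alpha/4$. Note also that $n_1+Ms\asymp n_1$ for $-L\le s\le1$. The upper bounds (a) follow from Cauchy's inequalities and the clamped condition. For the lower bounds we use
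$$2i\partial\Pi=y\,\partial F_1+\operatorname{Im}F_1.\tag{4.2}$$

Fix a large constant $K$. For $\theta\le K/n_1$, magnify $\zeta$ by the factor $n_1+Ms$. The normalized $\Pi$ tends smoothly to $e^xy\sin y$. The mirrored term tends to zero, since $n_1L^{-1-\epsilon}\to0$. On bounded sets $|\nabla(e^xy\sin y)|\asymp y$, and all these functions are clamped. This gives (b) in this range, and also (c).

For $K/n_1\le\theta\le\alpha/4$, the first term in (4.2) dominates. The mirrored term has relative size $O(\theta^{-1}e^{M\alpha\theta-M\alpha^2/2})=o(1)$. So again $|\nabla\Psi|\asymp V_1$.

In the central part, let $p_1=\partial\Pi$ and let $p_2$ be the derivative of the mirrored term. From (4.2),
$$z\partial\log p_1=n_1+M\zeta+O(1),\qquad z\partial\log p_2=n_1+M(\zeta-i\alpha)+O(1),$$
and $r|\bar\partial\log p_j|\le C$. Lemma 4.3 completes (b). ∎

Next, place a side at $[0,l_0]\times\{0\}$, with $\Omega\subset\{y>0\}$. Define its *wall flow* by
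$$\Theta(z)=(z-1)(l_0-1-z),\qquad B(z)=\int_0^ze^{n_2\Theta},\qquad\Xi=-y\operatorname{Im}B.$$
It is biharmonic and clamped on $y=0$. Its pressure is $\pm2\operatorname{Im}B'$.

**Lemma 4.5.** *Put $V_2=y|B'|$. On bounded subsets of $\{y>0\}$,*
$$|\nabla\Xi|\asymp V_2,\qquad|\nabla^2\Xi|\le C(n_2+1/y)V_2.$$
*If $0\le x\le2$ and $n_2y$ is large, then $\partial^2\Xi/\partial\Xi=n_2\Theta'+O(1/y)$ and $\partial\bar\partial\Xi/\partial\Xi=O(1/y)$.*

*Proof.* We have
$$-2i\partial\Xi=yB'+\operatorname{Im}B,\qquad-2i\partial^2\Xi=yB''-iB',\qquad-2\partial\bar\partial\Xi=\operatorname{Re}B'.$$
Furthermore,
$$\operatorname{Im}B=\int_0^y|B'(x+it)|\cos(n_2\Theta'(x)t)\,dt,$$
and $|B'(x+it)|$ increases with $t$. If $n_2|\Theta'(x)|y\le\pi/2$, then $\operatorname{Re}B'\ge0$ and $\operatorname{Im}B\ge0$, so $2|\partial\Xi|\ge V_2$. Otherwise the mean of $|\cos|$ over the range of integration is at most $1-c$, so $|\operatorname{Im}B|\le(1-c)V_2$. For $x\le2$, the second mean value theorem gives $|\operatorname{Im}B|\le C|B'|/n_2$. The remaining claims follow. ∎

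### 4.3. The Complete Flow

Let $\mathcal H=E(\max(s,-L))$ in the sectors $S_1$ at sharp vertices, and $\mathcal H=1$ elsewhere. Put $h_0=\Lambda E(-L)$ if there is a sharp vertex, and $h_0=0$ otherwise.

**Theorem 4.6.** *For large $L$ there is $\psi\in C^\infty(\Omega)$, with $\nabla^\perp\psi\in U_\omega$, such that:*

*(a) $|\psi|+|\nabla\psi|+|\nabla^2\psi|+d|\nabla^3\psi|\le\Lambda\mathcal H$ in $\Omega$;*

*(b) $\mathcal M\psi\ge d^2\mathcal H/\Lambda$ outside $Q$ and the dead zone;*

*(c) for every regular value $h$ with $|h|>h_0$, each component of $\{\psi=h\}$ meets $Q$.*

*Proof. Step 1: construction.* At a sharp vertex, cut off $\Psi$ near $s=-(1+\epsilon)L$, where $E(s)$ is smallest. The force $g$ of $\chi\Psi$ has norm at most $e^{CL}E(-(1+\epsilon)L)$, and $\chi\Psi-\mathcal Kg$ is a corner solution of norm at most $e^{Cn_1}$ in $S_{16}$. At a blunt vertex, use $\Psi$ itself.

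Apply Lemma 4.2 with $\rho=2$ and $l=Cn_1$. We obtain an admissible $\psi_1$ with $\|\psi_1\|_\Omega\le e^{Cn_1}$. Since $E(-L)/E(-(1+\epsilon)L)=e^{M\epsilon^2L^2/2}$, for $r\le2$ and $j\le5$ we have
$$|\nabla^j(\psi_1-\Psi)|\le e^{-n_1}\begin{cases}E(s)&\text{at a sharp vertex, for }s\ge-L-1,\\(r/2)^{n_1}&\text{at a blunt vertex.}\end{cases}\tag{4.3}$$

Next choose a small fixed $d_0>0$ with $Q\subset\{d>4d_0\}$. We require that the strips $\{\frac14<x<l_0-\frac14,\ 0<y<4d_0\}$ along the sides be disjoint, that $d=y$ in them, and that they miss the central parts.

Cut off each $\Xi$ by a product $\chi_1(x)\chi_2(y)$, supported in its strip and equal to one for $\frac12\le x\le l_0-\frac12$, $y\le3d_0$. Call the sum $u_2$. The terms of its force that contain derivatives of $\chi_1$ are $O(e^{-n_2/2})$ with their derivatives, because $\operatorname{Re}\Theta\le-1$ there. The other terms are supported in $\{d\ge3d_0\}$. Lemma 4.1 gives an admissible $\psi_2$ with
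$$\|\psi_2\|_\Omega\le e^{Cn_2},\qquad\|\psi_2-u_2\|_{\{d<2d_0\}}\le Ce^{-n_2/2}.$$

Let $\Phi$ map $\Omega$ conformally onto the unit disc, with $\Phi(z_0)=0$, and let $\mathcal G=-\log|\Phi|$. Fix $g_0>0$ with $\{\mathcal G\le5g_0\}\subset\{d<d_0\}$. Put
$$G=e^{-t}\Phi^{-n_3},\qquad3g_0n_3\le t\le4g_0n_3,$$
where $t$ is chosen in Step 3. Let $u_3=\chi\operatorname{Re}G$. Here $\chi=0$ near $z_0$ and on $\{\mathcal G\le g_0\}$, and $\chi=1$ on $\{\mathcal G\ge2g_0\}\setminus\omega_0$. Outside $\omega_0$, the force of $u_3$ is $O(e^{-cn_3})$ with its derivatives. Dropping that part gives an admissible $\psi_3=u_3+O(e^{-cn_3})$.

Fix $\rho_0$ so small that $u_2=u_3=0$ in the sectors $S_{8\rho_0}$. Apply Lemma 4.2 there to $\psi_2+\psi_3$, with $l=\lceil n_1\rceil$. This gives an admissible $\psi_4$ with $\|\psi_4\|_\Omega\le e^{-n_2/3}$.

Let $\psi$ be $\psi_1+\psi_2+\psi_3-\psi_4$, multiplied by a fixed cutoff that vanishes near $\overline{\omega_0}$ and equals one outside $Q$. Then $\nabla^\perp\psi\in U_\omega$. In the collar $\{d\le d_0\}$,
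$$\psi=\psi_1+u_2+u_3+\mathcal R,\qquad|\nabla^j\mathcal R|\le e^{-n_2/4}\min(r,1)^{n_1}\quad(j\le5).\tag{4.4}$$
The errors in (4.3) and (4.4) are clamped, so their gradients gain a factor $d$. They are negligible in all the lower bounds below.

Since $e^{Cn_3}\ll\Lambda$, property (a) holds outside the dead zone. Inside it, use $\|\psi\|_{S_{4e^{-L}}}\le e^{Cn_1}E(-L)$ and the rescaled Lemma 2.2(a) with $l=1$.

*Step 2: the collar.* Let $\psi_0=\psi-u_3$. We divide the collar, outside the dead zone, into three regions and define a speed scale $V$ in each.

Outside the parts $\frac12\le x\le l_0-\frac12$ of the strips, $\psi_0$ equals $\Psi$ up to negligible errors. Put $V=V_1$ and use Lemma 4.4.

For $\frac32\le x\le l_0-\frac32$ we have $V_2\ge ye^{n_2}$ and $|\nabla\psi_1|\le ye^{Cn_1}$. So $|\nabla\psi_0|\asymp V:=V_2$.

In the *transition region* $\frac12\le x\le\frac32$, and in its mirror image, put $V=V_1+V_2$. Where $n_2y$ exceeds a large constant, Lemmas 4.3–4.5 give $\mathcal M\psi_0\ge cV/n_2$.

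Where $n_2y$ is bounded, we argue along sequences. If $V_1/V_2$ tends to $0$ or $\infty$, then $|\nabla\psi_0|\asymp V$. Otherwise the magnified $\psi_0$ converges smoothly, along a subsequence, to a multiple of
$$y^2-c\,e^xy\sin y,\qquad c>0.$$
For $0<y\le1$ its $x$-derivative has size $y^2$. Its critical points in $y>0$ satisfy $\sin y=0$. There the $xx$-derivative vanishes and the $xy$-derivative does not, so they are nondegenerate saddles. Hence $\mathcal M\psi_0\ge c\,dV$.

This proves (b) on $\{\mathcal G\le g_0\}$. On the compact band $\mathcal B=\{g_0\le\mathcal G\le5g_0\}$ it gives
$$V\ge e^{-Cn_1},\quad|\nabla\psi_0|\le CV,\quad|\nabla^2\psi_0|\le Cn_2V,\quad\mathcal M\psi_0\ge cV/n_2.\tag{4.5}$$

*Step 3: the interior.* Where $\mathcal G\le2g_0$, $u_3$ is negligible. Where $\mathcal G\ge5g_0$, outside $Q$, we have $|G'|\ge e^{g_0n_3}$, which dominates all other terms.

In between, $|G''/G'|\asymp n_3\gg n_2\log L$. By (4.5), Lemma 4.3 applies to $\psi_0$ and $\operatorname{Re}G$ outside the set
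$$\mathcal Z=\{x\in\mathcal B:|\nabla\psi_0|\le V/\log L\}.$$
At a point of $\mathcal Z$, (4.5) still gives (b) if $|G'|\ge n_3V$ or $|G'|\le n_3^{-3}V$. We choose $t$ so that one of these holds at every point of $\mathcal Z$.

The set $\mathcal Z$ lies in the central parts and the transition regions. On it, the two competing waves satisfy $p_2/p_1=-1+O(1/\log L)$. In a central part, $\log(p_2/p_1)$ is bi-Lipschitz with both constants of order $M$, by Lemma 4.4(b). In a transition region, for $y\ge c$, it differs from $n_2\Theta$ by a function with gradient $O(n_1)$. So it is bi-Lipschitz with both constants of order $n_2$.

Thus $\mathcal Z$ is covered by $O(n_2)$ sets, independent of $t$, whose diameters sum to $O(1/\log L)$. On each of them, $\log(|G'|/V)$ is $Cn_3$-Lipschitz. The excluded values of $t$ therefore have measure
$$O(n_2\log n_3+n_3/\log L)=o(n_3).$$
A suitable $t$ exists, and (b) follows.

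*Step 4: streamlines.* Let $\mathcal C$ be a component as in (c) that misses $Q$. It is a closed curve. Each part of the dead zone is attached to $\Gamma$ and has $|\psi|\le h_0$, so it lies outside $\mathcal C$. The curve encloses a local extremum. By (b), it therefore encloses $Q$.

Suppose $h>0$. On the inward normal of length $1/n_2$ at the midpoint of a side, $\Xi$ dominates. So $\psi$ is negative there and reaches a value below $-h_0$. This segment lies outside $\mathcal C$. Hence $\psi$ has an interior minimum below $-h_0$ outside $\mathcal C$, which contradicts (b).

If $h<0$, use the normal at $x=\frac12$. There $\Psi$ dominates, so $\psi$ is positive and reaches $e^{-Cn_1}>h_0$. The same argument produces a forbidden maximum. ∎

## 5. Asymptotics of the Optimal Cost

We first recall that a fast flow makes $T$ nearly constant along streamlines (cf. [17]).

**Lemma 5.1.** *If $\mathbf v\in U_{\rm ad}$ and $0\le\chi\le1$ are Lipschitz, then*
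$$\int_\Omega\chi|\mathbf v\cdot\nabla T|^2\,dx\le C\big(1+\|\nabla(\chi\mathbf v)\|_{L^\infty}\big).$$

*Proof.* Since $\Omega$ is convex, $T\in H^2$. Multiply (1.1) by $\mathbf w\cdot\nabla T$, where $\mathbf w=\chi\mathbf v$. Integration by parts gives $|(\Delta T,\mathbf w\cdot\nabla T)|\le C\|\nabla\mathbf w\|_{L^\infty}\|\nabla T\|_{L^2}^2$. Now use (2.4) and Young's inequality. ∎

**Lemma 5.2.** *Let $\psi$ be as in Theorem 4.6, and let $O$ be $\Omega$ or a sector $S_\rho$. Let $w\ge0$ be locally Lipschitz and vanish on $Q$ and outside $O$. Then*
$$\int_{\{|\psi|>h_0\}}w|\nabla\psi|^2\,dx\le C\Lambda\sup_O\mathcal H\int_\Omega|\nabla^\perp\psi\cdot\nabla w|\,dx.$$

*Proof.* For almost every $h$ with $|h|>h_0$, property (c) gives
$$\sup_{\psi=h}w\le\int_{\psi=h}|\partial_\tau w|,$$
where $\partial_\tau$ is the tangential derivative. The divergence theorem and (a) give
$$\int_{O\cap\{\psi=h\}}|\nabla\psi|\le\int_O|\Delta\psi|+\int_{\partial O}|\nabla\psi|\le C\Lambda\sup_O\mathcal H.$$
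Multiply the two inequalities, integrate in $h$, and use the coarea formula. ∎

Let $r_*=e^{-(1-\epsilon)L}$, and let $\Omega_*$ be the union of the sectors $S_{r_*}$ at the sharp vertices. If there is a sharp vertex, take $L$ large and $\eta=1/\Lambda$. Otherwise fix a large $L$ and let $\eta>0$ be any sufficiently small number.

**Lemma 5.3.** *There is $\mathbf v\in U_\omega$ with*
$$\|\nabla\mathbf v\|_{L^2}\le\eta^{-C}/\min\mathcal H,\qquad\|T\|_{L^2(\Omega\setminus\Omega_*)}\le\eta.$$

*Proof.* Take fixed exponents $N_1\ll N_2\ll N_3$. Call a quantity *negligible* if it is at most $C\eta^N$, where $N$ can be made arbitrarily large by this choice. Let $\delta=\eta^{N_1}$, and divide $Q$ into square cells of side $\ell\asymp\eta^{N_2}$. Set
$$\mathbf v=\nabla^\perp(A\psi+A'\psi_Q),\qquad A=\frac{\ell^{-2}}{\min\mathcal H},\qquad A'=A\eta^{-N_3}.$$
Here $\psi_Q=\sin^2(\pi x_1/\ell)\sin^2(\pi x_2/\ell)$ in coordinates adapted to $Q$, and $\psi_Q=0$ outside $Q$. This velocity is Lipschitz, belongs to $U_\omega$, and satisfies the first bound. The temperature is $C^1$ in $\Omega$.

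*Step 1: the fan.* By Lemma 5.1 and (2.4),
$$A'\|\nabla^\perp\psi_Q\cdot\nabla T\|_{L^2}\le C(A'\ell^{-2})^{1/2}+CA\Lambda.$$
So $\|\nabla^\perp\psi_Q\cdot\nabla T\|_{L^2}\le\ell^{10}$ for large $N_3$. By the coarea formula, each cell contains a streamline with $\ell^8\le\psi_Q\le4\ell^8$ on which $T$ oscillates by at most $C\ell^2$.

In units of the cell size, this curve passes within $C\ell^4$ of the middle third of each edge. By (2.4), the averages of $T$ over these four segments differ by at most $C\ell^2$. Any two cells are joined by a chain of $O(1/\ell)$ cells. Poincaré's inequality in each cell and the trace inequality now give a bounded constant $T_0$ with
$$\|T-T_0\|_{L^2(Q)}\le C\ell,\qquad\|T-T_0\|_{L^2(\partial Q)}\le C\ell^{1/2}.\tag{5.1}$$

*Step 2: an exceptional set.* Let $\mathcal E$ be the set of points outside $Q$ and the dead zone where $\min(|\psi|,|\nabla\psi|)\le\delta\mathcal H$.

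Let $\xi>0$ be small, and take a point of $\mathcal E$ with $d\ge\xi$. By Theorem 4.6(a) and (b), some directional derivative of $\psi$ of order one or two has modulus at least $c\xi^2\mathcal H/\Lambda$ throughout a square of side $c\xi^3\Lambda^{-2}$ about it. The one-dimensional sublevel estimate in that direction gives
$$|\mathcal E|\le C\xi+(\Lambda/\xi)^C\delta^{1/2}.$$
Thus $|\mathcal E|$ is negligible.

At a sharp vertex, $\mathcal H/E(-L)\ge e^{cL^2\log L}$ for $r\ge e^{-2}r_*$. This exceeds every fixed power of $\Lambda$. Hence $\delta\mathcal H>h_0$ in all the regions considered below.

*Step 3: the bulk.* Apply Lemma 5.2 with $O=\Omega$ and
$$w=\chi|T-T_0|,\qquad\chi=\min(1,\operatorname{dist}(\cdot,Q)/\ell).$$
By Lemma 5.1 and (5.1),
$$\int_\Omega|\nabla^\perp\psi\cdot\nabla w|\,dx\le C\Big(\frac{\Lambda}{A\ell}\Big)^{1/2}+C\Lambda\ell^{1/2}\le C\Lambda\ell^{1/2}.$$
Let $\Omega_0$ be $\Omega$ without the sharp sectors $S_{1/e}$. On $\Omega_0\setminus(Q\cup\mathcal E)$ we have $|\nabla\psi|\ge\delta/\Lambda$. Therefore $\|T-T_0\|_{L^1(\Omega_0)}$ is negligible.

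Since $T$ is bounded in $L^4$, the $L^2$-norm is negligible too. The trace inequality on the middle of a side, where $T=0$, shows that $T_0$ is negligible. Hence so is $\|T\|_{L^2(\Omega_0)}$.

*Step 4: the sharp corners.* Let $\mathcal A_j=S_{e^{-j}}\setminus S_{e^{-j-1}}$ and $w_j=(|T|-j\eta^2)_+$. We show by induction that $\|w_j\|_{L^2(\mathcal A_j)}\le\eta^6$ for $0\le j\le(1-\epsilon)L$. The case $j=0$ is Step 3.

Assume the bound for $j$. On each arc, $\sup w_j^2\le2\int w_j|\partial_\tau w_j|$. Averaging over the arcs in $\mathcal A_j$ gives a radius $\rho$ at which $\sup w_j\le\eta^2$. Thus $w_{j+1}\mathbf 1_{S_\rho}$ is locally Lipschitz.

Apply Lemma 5.2 to this function, and Lemma 5.1 with a cutoff supported in $S_{2\rho}$. The weight $\mathcal H$ changes by at most a factor $\Lambda$ across a bounded number of annuli. We obtain
$$\int_{\mathcal A_{j+1}\setminus\mathcal E}w_{j+1}\,dx\le\Lambda^C\delta^{-2}(A\min\mathcal H)^{-1/2}=\Lambda^C\delta^{-2}\ell.$$
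This is negligible and does not depend on $j$. Step 2 and the $L^4$-bound close the induction. Since $L\eta^2\ll\eta$, summing over the annuli proves the lemma. ∎

**Theorem 5.4.** *Let $\Omega$ be a bounded convex polygon with smallest angle $\alpha_0$. Let $\omega\subset\Omega$ be a nonempty open set whose closure contains no vertex. Let $\kappa>0$ and $f\in L^\infty(\Omega)$.*

*(i) If $\alpha_0<\alpha_*$ and (1.2) holds, then*
$$\lim_{\gamma\to0}\ \sqrt{\frac{\log\log(1/\gamma)}{\log(1/\gamma)}}\ \log\frac1{J_{\min}(\gamma)}=(6+2\beta)\,\alpha_0.$$

*(ii) If $\alpha_0\ge\alpha_*$ and $f\ne0$, then $c\gamma^{1/2}\le J_{\min}(\gamma)\le C\gamma^{\vartheta}$ for some $\vartheta>0$ and all small $\gamma$.*

*Proof.* (i) If $\|\nabla\mathbf v\|_{L^2}\ge\gamma^{-1/2}$, the cost is at least $1/2$. Otherwise Theorem 3.5 applies with $L=(1+\epsilon)\alpha_0L_\gamma$, because $L_\gamma^2\log L_\gamma\sim\frac12\log(1/\gamma)$. Hence
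$$J_{\min}(\gamma)\ge\exp\big(-(6+2\beta+o(1))(1+\epsilon)\alpha_0L_\gamma\big).$$

For the converse, take the flow of Lemma 5.3 with $L=(1-2\epsilon)\alpha_0L_\gamma$. Then
$$2\log\|\nabla\mathbf v\|_{L^2}\le(1+2\epsilon)ML^2+CL^2\le(1-\epsilon/2)\log(1/\gamma).$$
So the control term of the cost is at most $\gamma^{\epsilon/2}$.

Poincaré's inequality on arcs gives $\|T\|_{L^2(\Omega_*)}\le Cr_*\|\nabla T\|_{L^2}$. By (2.4) and (1.2),
$$\kappa\|\nabla T\|_{L^2}^2\le C\eta+Cr_*^{2+\beta}\|\nabla T\|_{L^2}.$$
Since $\eta=e^{-L^2}$, we conclude that $\|T\|_{L^2}\le Cr_*^{3+\beta}$. Therefore
$$J_{\min}(\gamma)\le C\exp\big(-(6+2\beta)(1-\epsilon)(1-2\epsilon)\alpha_0L_\gamma\big).$$
Letting $\epsilon\to0$ proves (i).

(ii) Here $\mathcal H=1$ and $\Omega_*=\emptyset$. Lemma 5.3 gives $J_{\min}\le\eta^2+\gamma\eta^{-2C}$ for all small $\eta$, which yields the upper bound. For the lower bound, fix a test function $\varphi$ with $(f,\varphi)\ne0$. By (3.1),
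$$\|T-\langle T\rangle\|_{L^2}\,(1+\|\nabla\mathbf v\|_{L^2})\ge c,$$
and hence $J_{\min}\ge c\gamma^{1/2}$. ∎

**Example 5.5.** Let $\Omega$ be the unit square. The first two test sources of [8] vanish like $xy$ at the corners and satisfy (1.2) with $\beta=2$. The last two satisfy it with $\beta=0$. For every $\omega$ as in Theorem 5.4, the optimal costs are, respectively,
$$e^{-(5\pi+o(1))L_\gamma}\qquad\text{and}\qquad e^{-(3\pi+o(1))L_\gamma}.$$
If all of $U_{\rm ad}$ is allowed, the cellular flow leading to (5.1), taken with $Q=\overline\Omega$, already gives algebraic decay. Forbidding the force in arbitrarily small neighborhoods of the corners thus destroys every algebraic rate.

**Example 5.6.** Let $f=1$ in a regular polygon. Since $144^\circ<\alpha_*<147.2^\circ$, a fan achieves an algebraic rate if and only if the polygon has at least eleven sides.

## 6. Conclusion

For steady Stokes flow in a convex polygon with an angle below $\alpha_*$, and sources satisfying (1.2), we have found the leading term of $\log J_{\min}(\gamma)$, including its constant. To leading order, flushing the sharpest corner down to the scale $e^{-L}$ requires $\log\|\nabla\mathbf v\|_{L^2}=\alpha_0^{-2}L^2\log L$, and any fan away from the vertices attains this.

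The $o(1)$ in (1.3) is not quantified, so the formula does not predict the cost at the moderate weights used in computations. The best exponent for $\alpha_0\ge\alpha_*$ remains open. It would also be useful to know whether inertia or time-dependent forcing restores an algebraic rate, and what the law is in three-dimensional polyhedra.

## References

[1] H. Berestycki, F. Hamel, N. Nadirashvili, Elliptic eigenvalue problems with large drift and applications to nonlinear propagation phenomena, Comm. Math. Phys. 253 (2005).

[2] P. Blöss Braga, G. Fantuzzi, Optimizing bounds for energy-constrained optimal cooling problems in two dimensions, arXiv:2608.14334.

[3] C. V. Coffman, On the structure of solutions to $\Delta^2u=\lambda u$ which satisfy the clamped plate conditions on a right angle, SIAM J. Math. Anal. 13 (1982).

[4] W. R. Dean, P. E. Montagnon, On the steady motion of viscous liquid in a corner, Proc. Cambridge Philos. Soc. 45 (1949).

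[5] C. R. Doering, I. Tobasco, On the optimal design of wall-to-wall heat transport, Comm. Pure Appl. Math. 72 (2019).

[6] R. J. Duffin, Continuation of biharmonic functions by reflection, Duke Math. J. 22 (1955).

[7] O. Glass, T. Horsin, Lagrangian controllability at low Reynolds number, arXiv:1602.03045.

[8] C. He, W. Hu, L. Mu, Optimal control of convection-cooling and numerical implementation, arXiv:2009.01936.

[9] L. Hörmander, The Analysis of Linear Partial Differential Operators I, Springer, 1983.

[10] W. Hu, J. Liu, Z. Wang, Bilinear control of convection-cooling: from open-loop to closed-loop, arXiv:2107.06374.

[11] G. Iyer, T.-S. Van, Bounds on the heat transfer rate via passive advection, arXiv:2101.10287.

[12] M. Khattab, M. A. Stremler, Self-similar advective-diffusive transport in the Moffatt vortex flow, APS meeting abstract, 2026.

[13] V. A. Kondrat'ev, Boundary value problems for elliptic equations in domains with conical or angular points, Trudy Moskov. Mat. Obshch. 16 (1967).

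[14] A. Kumar, Three dimensional branching pipe flows for optimal scalar transport between walls, arXiv:2205.03367.

[15] F. Marcotte, C. R. Doering, J.-L. Thiffeault, W. R. Young, Optimal heat transfer and optimal exit times, arXiv:1710.00646.

[16] H. K. Moffatt, Viscous and resistive eddies near a sharp corner, J. Fluid Mech. 18 (1964).

[17] A. Novikov, G. Papanicolaou, L. Ryzhik, Boundary layers for cellular flows at high Péclet numbers, Comm. Pure Appl. Math. 58 (2005).

[18] A. Rüland, M. Salo, Quantitative Runge approximation and inverse problems, arXiv:1708.06307.

[19] B. Song, G. Fantuzzi, I. Tobasco, Bounds on heat transfer by incompressible flows between balanced sources and sinks, arXiv:2208.04421.

[20] J.-L. Thiffeault, C. R. Doering, J. D. Gibbon, A bound on mixing efficiency for the advection-diffusion equation, J. Fluid Mech. 521 (2004).

[21] I. Tobasco, Optimal cooling of an internally heated disc, arXiv:2110.13291.

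[22] T. Wang, Z. Zhou, A divergence-free finite element discretization of a convection-cooling optimal control problem, arXiv:2611.22616.
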